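# Sharp limits of the subgradient double projection method for variational inequalities with an active constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng's subgradient double projection method was analyzed under an assumption that forces the operator to vanish at every solution. We determine how far the method reaches without it, for Lipschitz variational inequalities that have a Minty solution and a constraint $c(x)\le0$ with a linear error bound. If $\nabla c$ is Hölder continuous with exponent $\nu\in(0,1)$ and the other parameters are fixed, the best residual that the method can guarantee has exact order $\beta^{-\nu/(1-\nu)}$ as its weight $\beta$ tends to infinity. With the best constant weight, reaching residual $\varepsilon$ takes $\Theta(\varepsilon^{-2/\nu})$ iterations in the worst case. If $c$ is only Lipschitz, the guaranteed residual is bounded away from zero uniformly in $\beta$. The lower bounds use affine monotone operators in a fixed finite dimension. For every modulus of continuity weaker than Lipschitz, we also construct one projection problem in $\mathbb R^3$, with $\nabla c$ having that modulus, on which the method fails for every choice of constant parameters, from open sets of starting points arbitrarily near the solution.

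**MSC:** 90C25; 90C33; 65K15

**Keywords:** variational inequalities; double projection algorithm; subgradient halfspace; lower bound; counterexample

## 1 Introduction

Let $H$ be a real Hilbert space, let $c:H\to\mathbb R$ be continuous and convex, and suppose that $C=\{x\mid c(x)\le0\}$ is nonempty. The metric projection onto $C$ is written $P_C$. Given $f:H\to H$, the variational inequality $VI(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

The method of Solodov and Svaiter [1] and its variant by He [2] project first onto $C$ and then onto the intersection of $C$ with a halfspace. Zheng [3] made the second projection explicit by replacing $C$ with a subgradient halfspace, a device that goes back to Fukushima [4].

**Algorithm 1.1** ([3]) The data are $x^0\in C$, $\alpha,\sigma>0$, $\beta\ge0$, $0<\mu<1/\sigma$ and $0<\gamma<1$.

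Step 1. Put $y^k=P_C(x^k-\mu f(x^k))$ and $r^k=x^k-y^k$. Stop if $r^k=0$.

Step 2. Put $z^k=x^k-\eta_kr^k$, where $\eta_k$ is the largest of $1,\gamma,\gamma^2,\dots$ for which $\langle f(x^k)-f(z^k),r^k\rangle\le\sigma\|r^k\|^2$.

Step 3. Take $\xi^k\in\partial c(x^k)$ and put $x^{k+1}=P_{C_k\cap H_k}(x^k)$, where

$$C_k=\{v\mid c(x^k)+\langle\xi^k,v-x^k\rangle\le0\},$$
$$H_k=\{v\mid\langle\alpha\eta_kr^k+\beta f(x^k)+\alpha\mu f(z^k),v-x^k\rangle+\alpha\eta_k(1-\mu\sigma)\|r^k\|^2\le0\}.$$

The convergence theorem of [3] allows any $\beta\ge0$ and a nonsmooth $c$. However, the iterates may leave $C$, and assumption (A2) of [3] accordingly requires $\langle f(x),x-x^*\rangle\ge0$ on all of $H$. This implies $f(x^*)=0$ (Proposition 3.1), so it excludes even the problem of projecting an exterior point onto $C$. We ask whether that inequality can be required only on $C$, as in [1]. This weaker condition holds for every solvable monotone problem.

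For other methods with linearized constraints, sufficient conditions are known. Censor, Gibali and Reich [5] proposed a two-subgradient extragradient method. He and Wu [6] and Cao and Guo [7] proved convergence of methods of that type for monotone $f$, under hypotheses that include Lipschitz continuity of $\nabla c$. Díaz Millán [8, Example 4.6] observes that a cut formed at an infeasible point can exclude the solution, and his method forms its cuts at feasible points. Yao et al. [9] show that a class of single-step primal methods fails on a rotation, a problem that Algorithm 1.1 solves. We know of no result, positive or negative, on Algorithm 1.1 when $f(x^*)\ne0$.

We show that the answer is decided by the smoothness of $c$ and the size of $\beta$. Assume that $f$ is Lipschitz, that a Minty solution exists and that $c$ has a linear error bound (see Section 3). Fix $\alpha,\sigma,\mu,\gamma$.

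1. If $\nabla c$ is Lipschitz and $f$ is monotone, Algorithm 1.1 converges weakly to a solution for all large $\beta$ (Theorem 4.2).
2. No weaker modulus of continuity of $\nabla c$ suffices. For each such modulus, one problem in $\mathbb R^3$ with $f(x)=x+(0,0,1)$ defeats all choices of $\alpha,\beta,\sigma,\mu,\gamma$ (Theorem 6.1).
3. If $\nabla c$ is $\nu$-Hölder with $0<\nu<1$, the worst-case attainable residual is $\Theta(\beta^{-\nu/(1-\nu)})$ as $\beta\to\infty$. The worst-case iteration count with the best $\beta$ is $\Theta(\varepsilon^{-2/\nu})$ (Corollary 6.1).
4. If the weight varies like $\|r^k\|^{-p}$, as in Algorithm 3.1 below, convergence on the monotone problems with $\nu$-Hölder $\nabla c$ can be guaranteed exactly when $\nu(1+p)\ge1$ (Corollary 6.2). No such rule covers nonsmooth constraints.

These lower bounds concern Zheng's iteration and are not oracle lower bounds. The method of [1], which keeps $C$ in the second projection, converges on all our examples.

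## 2 Preliminaries

A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. Constant functions are allowed. For every modulus, $\omega(s)/s$ is nonincreasing. A mapping $g$ *has modulus* $\omega$ if $\|g(x)-g(x')\|\le\omega(\|x-x'\|)$ for $x\ne x'$.

The first lemma is the Karush–Kuhn–Tucker condition for affine constraints.

**Lemma 2.1** *Let $h,l$ be continuous affine functions on $H$. A point $x^+$ of $\{h\le0,\ l\le0\}$ is the projection of $x$ onto this set if and only if $x-x^+=\lambda\nabla h+\lambda'\nabla l$ for some $\lambda,\lambda'\ge0$ with $\lambda h(x^+)=\lambda'l(x^+)=0$.*

**Lemma 2.2** *If $g$ is $K$-Lipschitz, $\|g\|\le G$ and $\omega(G/K)\ge2G$, then $g$ has modulus $\omega$.*

*Proof* At distance $s$, the values of $g$ differ by at most $2G\min\{1,sK/G\}\le\omega(G/K)\min\{1,sK/G\}\le\omega(s)$. □

The next lemma is the smooth convex interpolation theorem [10, 11]. We include a proof in order to record the bound on the gradient.

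**Lemma 2.3** *Let $E$ be a Euclidean space, and let $(w_j,g_j,\varphi_j)_{j\in J}$ be a bounded family in $E\times E\times\mathbb R$ with $\|g_j\|\le G$ and*

$$\varphi_j-\varphi_i-\langle g_i,w_j-w_i\rangle\ge\frac{\|g_i-g_j\|^2}{2K}\qquad(i,j\in J).$$

*Then there is a convex $\varphi:E\to\mathbb R$ with $K$-Lipschitz gradient such that $\|\nabla\varphi\|\le G$, $\varphi(w_j)=\varphi_j$ and $\nabla\varphi(w_j)=g_j$.*

*Proof* Put $u_j=w_j-g_j/K$ and $a_j=\varphi_j-\|g_j\|^2/(2K)$. The hypothesis becomes $a_j\ge a_i+\langle g_i,u_j-u_i\rangle$. Hence $q(u)=\sup_i\{a_i+\langle g_i,u-u_i\rangle\}$ is convex and $G$-Lipschitz, with $q(u_j)=a_j$ and $g_j\in\partial q(u_j)$. Take its Moreau envelope $\varphi(w)=\min_u\{q(u)+\frac K2\|w-u\|^2\}$. For $w=w_j$ the minimum is attained at $u_j$, which gives the prescribed value and gradient. □

## 3 The subgradient double projection algorithm with an active constraint

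**Proposition 3.1** *If $f$ is continuous and $\langle f(x),x-x^*\rangle\ge0$ for all $x\in H$, then $f(x^*)=0$.*

*Proof* Take $x=x^*-sf(x^*)$, divide by $s>0$ and let $s\to0$. □

We normalize the parameters by setting

$$F=\mu f,\qquad\tau=\mu\sigma\in(0,1),\qquad\theta=\frac{\alpha\mu}{\beta+\alpha\mu}\in(0,1].$$

Thus large $\beta$ means small $\theta$. We also let the weight depend on the residual.

**Algorithm 3.1** The data are $x^0\in C$, $\tau,\gamma\in(0,1)$, $\theta\in(0,1]$ and $p\ge0$.

Step 1. Put $y^k=P_C(x^k-F(x^k))$, $r^k=x^k-y^k$ and $\rho_k=\|r^k\|$. Stop if $\rho_k=0$. Otherwise put $\theta_k=\theta\min\{1,\rho_k\}^p$.

Step 2. Put $z^k=x^k-\eta_kr^k$, where $\eta_k$ is the largest of $1,\gamma,\gamma^2,\dots$ for which $\langle F(x^k)-F(z^k),r^k\rangle\le\tau\rho_k^2$.

Step 3. Put $x^{k+1}=P_{C_k\cap H_k}(x^k)$, where $C_k$ is as before, $H_k=\{h_k\le0\}$, and

$$h_k(v)=\langle d^k,v-x^k\rangle+\theta_k\eta_k(1-\tau)\rho_k^2,\qquad d^k=\theta_k\eta_kr^k+(1-\theta_k)F(x^k)+\theta_kF(z^k).$$

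For $p=0$ this is exactly Algorithm 1.1. A step is *well defined* if $C_k\cap H_k\ne\emptyset$.

**Assumption** Given a modulus $\omega$ and $L\ge1$, let $\mathcal P(\omega,L)$ be the class of problems, with starting points $x^0\in C$, that satisfy the following.

- (B1) Some $x^*\in C$ is a *Minty solution*: $\langle F(v),v-x^*\rangle\ge0$ for all $v\in C$.
- (B2) $F$ is $L$-Lipschitz, $\|F(x^*)\|\le L$ and $\|x^0-x^*\|\le L$.
- (B3) $\operatorname{dist}(x,C)\le L\max\{c(x),0\}$ on the closed ball $B$ with center $x^*$ and radius $\|x^0-x^*\|$.
- (B4) Every selection of $\partial c$ has modulus $\omega$.

**Remark 3.1** A Minty solution solves (1.1), and the converse holds if $f$ is monotone on $C$. Slater's condition gives (B3) for some $L$. The modulus $Ks^\nu$ describes a Hölder gradient when $0<\nu\le1$. The moduli with $\nu=0$ cover all Lipschitz convex constraints, smooth or not.

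## 4 Convergence of the algorithm

Throughout this section the problem belongs to $\mathcal P(\omega,L)$. Write $s_k=\|x^{k+1}-x^k\|$, and let $S$ be the set of Minty solutions in $B$.

The test in Step 2 holds whenever $\eta\le\tau/L$. Therefore, with $\kappa_0=\gamma\tau(1-\tau)/L$,

$$\kappa_0\theta_k\rho_k^2\le h_k(x^k)\le\theta_k\rho_k^2.\tag{4.1}$$

The residual mapping $x\mapsto x-P_C(x-F(x))$ is $(2+L)$-Lipschitz and vanishes at $x^*$. If $x^k\in B$, then $x^k,y^k,z^k$ and their projections onto $C$ therefore lie in the ball $B'$ of radius $L(3+L)$ about $x^*$. Fix $\Gamma\ge1$, depending only on $L$, that bounds $\rho_k$, $\|F(x^k)\|$ and $\|d^k\|$ for $x^k\in B$, and that is a Lipschitz constant on $B'$ for all the functions

$$A_u(v)=\langle F(v),v-u\rangle,\qquad u\in B.$$

Put $a=\kappa_0/(1600L\Gamma)$.

The halfspace $H_k$ may exclude the solution. The next lemma shows that the step is nevertheless Fejér monotone when $x^k$ is nearly feasible.

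**Lemma 4.1** *Suppose that $x^k\in B$, $\rho_k>0$, $\theta_k\le a$ and*

$$\operatorname{dist}(x^k,C)\le\frac{\kappa_0\theta_k\rho_k^2}{8\Gamma}.\tag{4.2}$$

*Then the step is well defined, $\kappa_0\theta_k\rho_k^2/\Gamma\le s_k\le5\theta_k\rho_k$, and*

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\tfrac12s_k^2\qquad(u\in S).\tag{4.3}$$

*If moreover $\omega(\theta_k\rho_k)\le a\rho_k$ and $\theta_{k+1}\ge\theta_k/2$, then (4.2) holds for $k+1$.*

*Proof* We drop the index $k$, except on $\theta_k$, and write $x^+=x^{k+1}$, $\hat x=P_Cx$ and $\delta=\|x-\hat x\|$. The definition of $y$ gives

$$\langle F(x)-r,v-y\rangle\ge0\qquad(v\in C).\tag{4.4}$$

Taking $v=\hat x$ yields $\langle F(x),r\rangle\ge\rho^2-2\Gamma\delta$. By Step 2 and (4.2),

$$h(y)\le-\rho^2+2\Gamma\delta+\theta_k\rho^2\le-\tfrac12\rho^2,\qquad h(\hat x)\le\theta_k\rho^2+\Gamma\delta\le2\theta_k\rho^2.$$

Hence $(1-4\theta_k)\hat x+4\theta_ky$ lies in $C\cap H_k\subseteq C_k\cap H_k$. Since $\|y-\hat x\|\le\rho$ and $\delta\le\theta_k\rho$, we get $s\le5\theta_k\rho$. The lower bound on $s$ follows from (4.1) and $\|d\|\le\Gamma$.

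Let $u\in S$. By (4.4), $\langle r,x-u\rangle\ge\rho^2-\langle F(x),r\rangle+A_u(x)$. Also $\langle F(z),x-u\rangle=A_u(z)+\eta\langle F(z),r\rangle$. As in [3, Lemma 4.1], these relations and Step 2 give

$$-h(u)\ge(1-\theta_k+\theta_k\eta)A_u(x)+\theta_kA_u(z).$$

Both $x$ and $z$ are within $\delta$ of $C$, and $A_u\ge0$ on $C$. Thus $h(u)\le2\Gamma\delta$.

Let $l$ be the affine function defining $C_k$. By Lemma 2.1,

$$\langle x-x^+,v-x^+\rangle=\lambda h(v)+\lambda'l(v)\qquad(v\in H).$$

If $\delta>0$, then $l(x)=c(x)>0$, and the choice $v=x$ gives $s^2\ge\lambda\kappa_0\theta_k\rho^2$. Whether or not $\delta=0$, the choice $v=u$ then gives

$$\langle x-x^+,u-x^+\rangle\le2\lambda\Gamma\delta\le s^2/4.$$

Now (4.3) follows from $\|x^+-u\|^2=\|x-u\|^2-s^2+2\langle x-x^+,u-x^+\rangle$. In particular $x^+\in B$.

Finally, convexity and (B4) give $c(x^+)\le l(x^+)+s\omega(s)\le s\omega(s)$. Under the additional hypotheses, (B3) implies

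$$\operatorname{dist}(x^+,C)\le25L\theta_k\rho\,\omega(\theta_k\rho)\le25La\theta_k\rho^2.$$

We also have

$$\rho_{k+1}\ge\bigl(1-5(2+L)\theta_k\bigr)\rho\ge\rho/2.\tag{4.5}$$

So $\theta_k\rho^2\le8\theta_{k+1}\rho_{k+1}^2$, and the choice of $a$ gives (4.2) for $k+1$. □

**Lemma 4.2** *Let $p=0$. If $x^0,\dots,x^k\in B$ and $\sum_{j<k}s_j^2\le2L^2$, then $\sum_{j<k}\rho_j^2\le K_1\theta^{-2}$, where $K_1$ depends only on $L,\tau,\gamma$.*

*Proof* We use Fukushima's regularized gap function [12],

$$g(x)=\max_{v\in C}\{\langle F(x),x-v\rangle-\tfrac12\|x-v\|^2\}.$$

At $x^j$ the maximum is attained at $y^j$, so $|g(x^j)|\le2\Gamma^2$. Using $v=y^{j+1}$ for both $x^j$ and $x^{j+1}$, we obtain

$$g(x^{j+1})-g(x^j)\le\langle F(x^j),x^{j+1}-x^j\rangle+(1+L)\rho_{j+1}s_j+\tfrac12s_j^2.$$

Since $x^{j+1}\in H_j$ and $\|d^j-F(x^j)\|\le(1+L)\rho_j$, the inner product is at most $-\kappa_0\theta\rho_j^2+(1+L)\rho_js_j$. Moreover $\rho_{j+1}\le\rho_j+(2+L)s_j$. Young's inequality now gives

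$$g(x^{j+1})-g(x^j)\le-\tfrac12\kappa_0\theta\rho_j^2+K's_j^2/\theta,$$

with $K'$ depending only on $L,\tau,\gamma$. Summing over $j<k$ proves the claim. □

**Theorem 4.1** *Consider a problem in $\mathcal P(\omega,L)$. Let $p=0$, $\theta\le a$, $\varepsilon>0$ and $\omega(\theta\varepsilon)\le a\varepsilon$. Then Algorithm 3.1 reaches $\rho_k\le\varepsilon$ after at most $K_1\theta^{-2}\varepsilon^{-2}$ steps, all of which are well defined.*

*Proof* Condition (4.2) holds for $k=0$. As long as $\rho_k>\varepsilon$, we have $\omega(\theta\rho_k)\le a\rho_k$, so Lemma 4.1 applies inductively. By (4.3), Lemma 4.2 applies as well, and it bounds the number of these steps. □

**Theorem 4.2** *Let $\omega(s)=Ks^\nu$ with $0<\nu\le1$, and let $\nu(1+p)\ge1$. There is $\bar\theta>0$, depending only on $K,\nu,p,L,\tau,\gamma$, with the following property. For $\theta\le\bar\theta$ and every problem in $\mathcal P(\omega,L)$, Algorithm 3.1 is well defined, and either it stops at a solution or $\rho_k\to0$. In the latter case, if $f$ is monotone on $C$, then $\{x^k\}$ converges weakly to a solution.*

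*Proof* Choose $\bar\theta\le a$ with $K\bar\theta^\nu\le a$ and $(1-5(2+L)\bar\theta)^p\ge1/2$. Then $\omega(\theta_k\rho_k)\le K\theta^\nu\rho_k\le a\rho_k$, and (4.5) gives $\theta_{k+1}\ge\theta_k/2$. Thus Lemma 4.1 applies at every step. Consequently $s_k\to0$, hence $\theta_k\rho_k^2\to0$, and hence $\rho_k\to0$.

If $f$ is monotone on $C$, then (4.4) gives, for $v\in C$,

$$\langle F(v),v-y^k\rangle\ge\langle F(y^k)-F(x^k)+r^k,v-y^k\rangle\to0.$$

So every weak cluster point of $\{x^k\}$ lies in $S$. Weak convergence follows from (4.3) and Opial's lemma [13]. □

**Remark 4.1** The proof of Lemma 4.2 does not use (B3) or (B4). It therefore also applies under the assumptions of [3] when $f$ is Lipschitz, by [3, (4.6)]. There it improves the estimate $\sum\rho_k^4<\infty$ of [3, Lemma 4.2] to $\sum\rho_k^2<\infty$.

**Example 4.1** The iteration count in Theorem 4.1 has the right order. Let $H=\mathbb C$, viewed as a real plane, and take $c\equiv-1$, $F(x)=2i\varepsilon x$ with $\varepsilon\le1/4$, $x^0=1$ and $p=0$. Then $\eta_k=1$, $\rho_k=2\varepsilon|x^k|$ and $d^k=(4\theta\varepsilon^2+2i(1+\theta)\varepsilon)x^k$. We have $x^{k+1}=x^k-\lambda d^k$ with $0<\lambda\le\theta$, so $|x^{k+1}|\ge(1-4\theta^2\varepsilon^2)|x^k|$. Hence $\rho_k>\varepsilon$ for all $k<1/(8\theta^2\varepsilon^2)$.

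## 5 A matching lower bound

We now show that the condition $\omega(\theta\varepsilon)\le a\varepsilon$ is sharp up to constants, for every modulus.

**Theorem 5.1** *Fix $\tau,\gamma\in(0,1)$ and $p\ge0$. There are an integer $n$ and constants $a',K_2>0$, depending only on $\tau$ and $p$, with the following property. Let $\omega$ be a modulus, let $\theta\in(0,1]$, and suppose that*

$$0<\varepsilon\le a',\qquad\vartheta:=\theta\varepsilon^p\le a',\qquad\omega(\vartheta\varepsilon)\ge K_2\varepsilon.$$

*Then $\mathcal P(\omega,1)$ contains a problem in $\mathbb R^{n+5}$, with $F$ affine and monotone, $c$ differentiable and unique solution $0$, for which Algorithm 3.1 generates an infinite sequence with*

$$\rho_k,\ \|x^k\|,\ \|y^k\|\in[\varepsilon/2,\,2\varepsilon]\qquad\text{for all }k.$$

We prescribe the trajectory first and then interpolate the constraint, as is done for objective functions in [14]. After $n$ steps the iterates move forever along a trigonometric moment curve that lies just outside $C$.

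*Proof* Let $E=\mathbb C\times(\mathbb C\times\mathbb R^n)$ with the real inner product, and let $e_0,\dots,e_{n-1}$ be an orthonormal basis of $\mathbb R^n$. Write points of $H=E\times\mathbb R$ as $x=(w,t)=(m,v,t)$. Put

$$F(m,v,t)=(im,v,1),\qquad c(w,t)=\varphi(w)-t.$$

The differentiable convex function $\varphi\ge0$ will be chosen in Step 4, and it will satisfy $\varphi(m,0)=0$ for $|m|\le2\varepsilon$.

The mapping $F$ is monotone and $1$-Lipschitz, $0$ is a Minty solution, and (B3) holds with $L=1$. For any solution $(m,v,t)$, testing (1.1) at $0$ gives $v=0$ and $t=0$. Then $\nabla\varphi(m,0)=0$, and (1.1) forces $m=0$. So the solution is unique.

*Step 1: the equations of one iteration.* Suppose that $x^k=(m,v,t)$ satisfies

$$0<\|x^k\|<1,\qquad|m|\le\sqrt2\,\varepsilon,\qquad\|v\|^2\le\tau\|x^k\|^2.\tag{5.1}$$

Then $y^k=((1-i)m,0,0)$, $r^k=(im,v,t)$ and $\rho_k=\|x^k\|$. Since $\langle F(x^k)-F(y^k),r^k\rangle=\|v\|^2$, we have $\eta_k=1$. Consequently

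$$\theta_k=\theta\|x^k\|^p,\qquad d^k=(D_km,\ v,\ 1+\theta_kt),\qquad D_k=\theta_k+i(1+\theta_k).$$

Put $\kappa=(1-\tau)\vartheta$ and use the scaled variables

$$x^k=(w_k,t_k)=(\varepsilon M_k,\ \kappa\varepsilon V_k,\ \kappa\varepsilon^2T_k),\qquad g_k=\nabla\varphi(w_k)=(\kappa\varepsilon P_k,\ \varepsilon Q_k).$$

With $W=(M,V)$ and $G=(P,Q)$ we have $\langle g,w\rangle=\kappa\varepsilon^2\langle G,W\rangle$. The relation $x^k-x^{k+1}=\kappa\Lambda_kd^k+\kappa\Lambda'_k(g_k,-1)$ reads

$$M_k-M_{k+1}=\kappa\Lambda_kD_kM_k+\kappa^2\Lambda'_kP_k,\tag{5.2}$$
$$V_k-V_{k+1}=\kappa\Lambda_kV_k+\Lambda'_kQ_k,\tag{5.3}$$
$$\varepsilon^2(T_k-T_{k+1})=\Lambda_k(1+\theta_kt_k)-\Lambda'_k.\tag{5.4}$$

With $q_k=\theta_k\|x^k\|^2/(\vartheta\varepsilon^2)$, the relation $h_k(x^{k+1})=0$ reads

$$\kappa^{-1}\langle D_kM_k,M_k-M_{k+1}\rangle+\kappa\langle V_k,V_k-V_{k+1}\rangle+(1+\theta_kt_k)(T_k-T_{k+1})=q_k.\tag{5.5}$$

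Finally, $x^{k+1}$ lies on the boundary of $C_k$ if $\varphi(w_k)=\kappa\varepsilon^2\Phi_k$, where

$$\Phi_k=T_{k+1}+\langle G_k,W_k-W_{k+1}\rangle.\tag{5.6}$$

By Lemma 2.1, a sequence satisfying (5.1)–(5.6) with $\Lambda_k,\Lambda'_k>0$ and $x^0\in C$ is the one generated by the algorithm.

Put $a_0=\frac1{1-\tau}-\frac12>\frac12$, and fix $n$ so that $b^2:=\frac13(\frac n4-\frac18)\ge10a_0$, with $b>0$. Below, $o(1)$ refers to $(\vartheta,\varepsilon)\to(0,0)$ with $\tau,p,n$ fixed. Our sequence will have $|M_k|=1+o(1)$ uniformly in $k$, with $V_k$ and $T_k$ bounded. It follows that $\theta_k/\vartheta$ and $q_k$ are $1+o(1)$. For small $a'$, it also follows that (5.1) and the bounds in the theorem hold.

*Step 2: the first $n$ iterations.* Put $T_k=\frac18-\frac14\min\{k,n\}$, so that $T_n=-3b^2$. Set $M_0=1$, $V_n=(b,0)$ and

$$V_k=(0,b_ke_k),\qquad\tfrac43b_k^2=|T_k|-\tfrac1{32},\qquad P_k=0\qquad(k<n).$$

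For $k=0,\dots,n-1$ in turn, substitute (5.2) into (5.5). This determines $\Lambda_k=\frac34+o(1)$ and $M_{k+1}=1+o(1)$. Then (5.4) and (5.3) determine

$$\Lambda'_k=\tfrac34+o(1),\qquad Q_k=\tfrac43(V_k-V_{k+1})+o(1).\tag{5.7}$$

*Step 3: the remaining iterations.* Put $R=|M_n|$ and

$$W(\chi)=\bigl(e^{2i\chi}M_n,\ (e^{i\chi}b,0)\bigr),\qquad W_{n+j}=W(j\chi_0),\qquad\chi_0=\pi-\psi/2.$$

Then $\|x^k\|$ and $\theta_k$ are constant for $k\ge n$, and (5.5) becomes the single equation

$$\kappa^{-1}R^2\bigl[(1+\theta_n)\sin\psi+\theta_n(1-\cos\psi)\bigr]+\kappa b^2\bigl(1+\cos\tfrac\psi2\bigr)=q_n.$$

The left side is $\psi/\kappa+o(1)$, uniformly on $[0,2\kappa]$. So there is a root $\psi=\kappa(1+o(1))$.

For $k\ge n$ take $\Lambda_k=\Lambda$ and $\Lambda_k'=\Lambda'$, where

$$\kappa\Lambda(1+\theta_n)=\sin\psi-\frac{\kappa^2b^2}{2R^2}\sin\frac\psi2,\qquad\Lambda'=\Lambda(1+\theta_nt_n).$$

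Both numbers are $1+o(1)$. Define

$$\zeta_1=\frac{1-e^{-i\psi}-\kappa\Lambda D_n}{\kappa^2},\qquad\zeta_2=1+e^{-i\psi/2}-\kappa\Lambda,$$
$$G(\chi)=\frac1{\Lambda'}\bigl(\zeta_1e^{2i\chi}M_n,\ (\zeta_2e^{i\chi}b,0)\bigr).$$

Then (5.2)–(5.4) hold with $G_{n+j}=G(j\chi_0)$. The choice of $\Lambda$ gives

$$2R^2\operatorname{Im}\zeta_1=-b^2\operatorname{Im}\zeta_2,\qquad\zeta_1=-a_0+o(1),\qquad\zeta_2=2+o(1).$$

Using the first of these relations, we find for every real $\chi$

$$\begin{aligned}
\Lambda'\langle G(0),W(0)-W(\chi)\rangle
&=R^2\bigl[\operatorname{Re}\zeta_1(1-\cos2\chi)-\operatorname{Im}\zeta_1\sin2\chi\bigr]\\
&\quad+b^2\bigl[\operatorname{Re}\zeta_2(1-\cos\chi)-\operatorname{Im}\zeta_2\sin\chi\bigr]\\
&=(1-\cos\chi)\bigl[b^2\operatorname{Re}\zeta_2+2R^2\operatorname{Re}\zeta_1(1+\cos\chi)+2R^2\operatorname{Im}\zeta_1\sin\chi\bigr].
\end{aligned}$$

The last bracket is at least $2b^2-4a_0-o(1)$. By rotational symmetry, for small $a'$ and all $\chi,\chi'$,

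$$\langle G(\chi),W(\chi)-W(\chi')\rangle\ge b^2\bigl(1-\cos(\chi-\chi')\bigr).\tag{5.8}$$

For $k\ge n$, formula (5.6) gives a common value $\Phi_*=-3b^2+4b^2+o(1)=b^2+o(1)$.

*Step 4: interpolation.* Consider three types of scaled data:

- type I: $(W_k,G_k,\Phi_k)$ for $k<n$;
- type II: $(W(\chi),G(\chi),\Phi_*)$ for $0\le\chi<2\pi$;
- type III: $((M,0),0,0)$ for $|M|\le2$.

For a datum $j$, write $\ell_j(W)=\Phi_j+\langle G_j,W-W_j\rangle$.

For $k\le n-2$, (5.6) and (5.7) give $\Phi_k=|T_k|-\frac1{16}+o(1)\ge\frac1{16}+o(1)$ and, for bounded $W$,

$$\ell_k(W)=-\tfrac1{32}+\tfrac43\langle V_k-V_{k+1},V\rangle+o(1).$$

The inner product is nonpositive at every other data point.

For $k=n-1$, we get $\Phi_k=\frac43b^2-\frac9{32}+o(1)$. At every other data point,

$$\ell_k(W)=-\tfrac53b^2+\tfrac43\langle V_{n-1}-V_n,V\rangle+o(1)\le-\tfrac13b^2+o(1).$$

For a datum $j$ of type II, we have $\langle G_j,W_j\rangle=2b^2-a_0+o(1)$, whereas $\langle G_j,W\rangle\le2a_0+o(1)$ at points of type I or III. Hence $\ell_j(W)\le-b^2+3a_0+o(1)$ at those points.

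It follows that, for small $a'$, the differences $\Phi_{j'}-\ell_j(W_{j'})$ with $j\ne j'$ have a fixed positive lower bound, unless both data are of type II or both are of type III. For two data of type III, this difference and $G_j-G_{j'}$ both vanish. For two data of type II we have (5.8), and $\|G(\chi)-G(\chi')\|^2$ is at most a constant times $1-\cos(\chi-\chi')$. Thus there is $K_3$, depending only on $\tau$ and $p$, such that all pairs satisfy

$$\|G_j\|\le K_3,\qquad\Phi_{j'}-\ell_j(W_{j'})\ge\frac{\|G_j-G_{j'}\|^2}{2K_3}.$$

Since $\kappa\le1$, the unscaled data satisfy Lemma 2.3 with Lipschitz constant $K_3/\kappa$ and gradient bound $K_3\varepsilon$. Let $\varphi$ be the interpolant. The data of type III give $\varphi\ge0$ and $\varphi(m,0)=0$ for $|m|\le2\varepsilon$.

Take $K_2=2K_3/(1-\tau)$. Then $\omega(\kappa\varepsilon)\ge(1-\tau)\omega(\vartheta\varepsilon)\ge2K_3\varepsilon$, and Lemma 2.2 gives (B4). Finally, $\Phi_0=\frac1{16}+o(1)<T_0$, so $x^0\in C$. □

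## 6 One problem on which all constant parameters fail

The problem in Theorem 5.1 depends on the parameters, and for $p=0$ that theorem covers only small $\theta$. The next example has neither restriction. Its operator is strongly monotone, and the failure persists under perturbation of the starting point. Let $e=(0,0,1)$.

**Theorem 6.1** *Let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\to0$. There is a differentiable convex $\varphi:\mathbb R^2\to[0,\infty)$, with $\varphi(0)=0$ and $\nabla\varphi$ of modulus $\omega$, such that the problem*

$$c(w,t)=\varphi(w)-t,\qquad f(x)=x+e,$$

*whose unique solution is $P_C(-e)=0$, has the following property. For every admissible choice of $\alpha,\beta,\sigma,\mu,\gamma$, every neighborhood of $0$ contains a nonempty open set of points $x^0\in C$ from which Algorithm 1.1 generates an infinite sequence with $\inf_k\|x^k\|>0$ and $\inf_k\rho_k>0$. If $\mu\ne1$, then also $\inf_k\|y^k\|>0$.*

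*For fixed $\mu,\tau,\gamma$ and $\underline\theta>0$, the open set and the lower bounds can be chosen independently of $\theta\in[\underline\theta,1]$.*

*Proof* *Step 1: the set.* For $n\ge1$ put $N_n=n^6$ and $A_n=n^{-2}$. Define

$$\psi_n(s)=\begin{cases}0,&s\le1/n,\\ \frac n4(s-1/n)^2,&1/n\le s\le3/n,\\ s-2/n,&s\ge3/n,\end{cases}$$
$$\Phi_n(M,V)=\psi_n(N_nV-A_nM)+\psi_n(-N_nV-A_nM).$$

Each $\Phi_n$ is convex and nonnegative, vanishes near $0$, and has a Lipschitz gradient bounded by $3N_n$. Put $\varphi_n(w)=\varepsilon_n^2\Phi_n(w/\varepsilon_n)$. Choose the numbers $0<\varepsilon_n\le N_n^{-3}$ successively, so small that:

- $\nabla\varphi_n$ has modulus $2^{-n}\omega$;
- for every $j<n$, $\varphi_j$ vanishes on the disc of radius $n\varepsilon_n$ about $0$, and $3N_n\varepsilon_n\le2^{-n}N_j^{-2}\varepsilon_j$.

The first requirement can be met by Lemma 2.2, because $\omega(s)/s\to\infty$ and the Lipschitz constant of $\nabla\varphi_n$ does not depend on $\varepsilon_n$. Then $\varphi=\sum_n\varphi_n$ is convex and differentiable, and $\nabla\varphi$ has modulus $\omega$.

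Fix the parameters of the algorithm. Take $n$ large, and write $N,A,\varepsilon$ for $N_n,A_n,\varepsilon_n$. The function $\Psi(W)=\varepsilon^{-2}\varphi(\varepsilon W)$ satisfies

$$\Psi(0)=\Phi_n(0)=0,\qquad\|\nabla\Psi(W)-\nabla\Phi_n(W)\|\le N^{-2}\quad(\|W\|<n).\tag{6.1}$$

*Step 2: the two halfspaces.* The line search always returns the same $\eta$, and $\eta\mu\le\tau$. Put $b=\theta\eta(1-\mu)/\mu$ and $\kappa=\theta\eta(1-\tau)/\mu$. At the iterate $x$,

$$H_k=\{x'\mid\langle x+e+br,x'-x\rangle+\kappa\|r\|^2\le0\}.$$

The constants $c_1=1+b\mu$, $c_2=1+b$ and $c_3=2c_2-\kappa$ are positive, because $c_1\ge1-\tau$ and $c_2-\kappa=1-\theta\eta+\theta\eta\tau/\mu>0$. Define $U>0$ by $c_3U^2=4(\kappa\mu^2+1)$. All constants in $O(\cdot)$ below are independent of $n$ and of the point, and are uniform for $\theta\in[\underline\theta,1]$.

Write $x=(\varepsilon W,\varepsilon^2T)$ with $W=(M,V)$, and put

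$$u=|V|,\qquad D=T+Nu+AM+2/n.$$

Assume that

$$0\le M\le1,\qquad\frac4{nN}\le u\le U,\qquad|D|\le1.\tag{6.2}$$

Then $T=O(N)$. By symmetry we may take $V>0$.

The last coordinate of $x-\mu f(x)$ is $-\mu+O(\varepsilon^2N)<0$. Hence $y=(\varepsilon Y,\varphi(\varepsilon Y))$, where

$$(1-\mu)W-Y=\mu'\nabla\Psi(Y)\quad\text{for some }\mu'\ge\mu/2.$$

Since $\langle\nabla\Psi(Y),Y\rangle\ge0$, both $Y$ and $\nabla\Psi(Y)$ are $O(1)$. At most one of the two numbers $\psi_n'(\pm NY_2-AY_1)$ is nonzero, since otherwise $Y_1<-n$. By (6.1), both are therefore $O(1/N)$. This gives $\partial_1\Psi(Y)=O(1/N)$ and $N|Y_2|-AY_1<3/n$. Consequently

$$Y=((1-\mu)M,0)+O(1/N),\qquad r=\bigl(\varepsilon(\mu M,u)+O(\varepsilon/N),\ O(\varepsilon^2N)\bigr).\tag{6.3}$$

In scaled coordinates $(W',T')$, the two halfspaces are thus

$$T'-T+\langle X,W'-W\rangle+q\le0,\qquad\Psi(W)+\langle G,W'-W\rangle-T'\le0,$$

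where $q\ge0$ and

$$X=(c_1M,c_2u)+O(1/N),\qquad q=\kappa(\mu^2M^2+u^2)+O(1/N),$$
$$G=(-A,N)+O(N^{-2}),\qquad\Psi(W)=Nu-AM-2/n+O(N^{-2}).$$

*Step 3: one iteration.* The normals $(\varepsilon X,1)$ and $(\varepsilon G,-1)$ are independent. So there is a unique point

$$x^+=x-\lambda(\varepsilon X,1)-\lambda'(\varepsilon G,-1)$$

on both bounding planes. With $Z=T^+-T$, we have

$$\lambda=\lambda'-\varepsilon^2Z,\qquad W^+-W=-\lambda'(X+G)+\varepsilon^2ZX.$$

The equation of the first plane gives $Z=O(1+N|\lambda'|)$. Adding the equations of the two planes and using $\varepsilon\le N^{-3}$, we obtain

$$\lambda'=\frac{2Nu-D+q+O(N^{-2})}{(N+c_2u)^2+O(1)}.$$

Suppose in addition that

$$2Nu-D+q\ge1/n.\tag{6.4}$$

Then $1/(2nN^2)\le\lambda'=O(1/N)$, $Z=O(1)$ and $\lambda>0$. By Lemma 2.1, $x^+$ is the next iterate. Expanding the formulas above gives

$$M^+=M-\lambda'\bigl(c_1M-A+O(1/N)\bigr),\tag{6.5}$$
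$$-V^+=u+\frac1N\bigl[\kappa\mu^2M^2-c_3u^2-D+O(1/N)\bigr],\tag{6.6}$$
$$T^+=NV^+-AM^+-2/n+O(N^{-2}).\tag{6.7}$$

*Step 4: a trapping region.* Let $\Omega$ be the set of points with

$$\frac A{2c_1}\le M\le1,\qquad\frac4{nN}\le u\le U,\qquad|D|\le\frac1N.$$

Conditions (6.2) and (6.4) hold on $\Omega$. We show that $\Omega$ is invariant for large $n$.

By (6.5), $M^+$ is a convex combination of $M$ and $A/c_1+O(1/N)$. So it stays in the required interval.

If $u\le n^{-3}$, the bracket in (6.6) is at least $\kappa\mu^2n^{-4}/(4c_1^2)-O(n^{-6})>0$, and so $-V^+>u$. If $u>n^{-3}$, then $-V^+\ge n^{-3}-O(n^{-6})$. In both cases $-V^+\ge4/(nN)$.

If $u\ge U/2$, the bracket is at most $-1+O(1/N)$, and so $-V^+<u$. If $u<U/2$, then $-V^+\le U/2+O(1/N)$. In both cases $-V^+\le U$.

Finally, $V^+<0$ and (6.7) give $D^+=O(N^{-2})$. Hence $x^+\in\Omega$.

Now start in the open set

$$\tfrac12<M<1,\qquad4/n<NV<5/n,\qquad4/n<T<5/n.$$

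There $\Psi(W)\le3/n+O(N^{-2})<T$, so the set lies in $C$. It shrinks to $0$ as $n\to\infty$. On it, $0<D<13/n$ and $q\ge\kappa\mu^2/4-O(1/N)$. So (6.2) and (6.4) hold, and the bracket in (6.6) is positive. Formulas (6.5)–(6.7) then give $x^1\in\Omega$.

Every iterate therefore has $M\ge A/(2c_1)$. Since $1/N=A^3$, the asserted lower bounds follow from (6.3). □

We now combine the upper and lower bounds. Fix $\tau,\gamma$ and $L\ge1$, and let $\omega(s)=s^\nu$. For $p=0$, let $I(\theta,\varepsilon)$ be the supremum, over all runs on problems in $\mathcal P(\omega,L)$, of the first index $k$ with $\rho_k\le\varepsilon$. A run that never produces such an index counts as $\infty$.

**Corollary 6.1** *If $0<\nu<1$, then*

$$\inf\{\varepsilon>0\mid I(\theta,\varepsilon)<\infty\}=\Theta\bigl(\theta^{\nu/(1-\nu)}\bigr)\quad(\theta\to0),$$
$$\inf_{0<\theta\le1}I(\theta,\varepsilon)=\Theta\bigl(\varepsilon^{-2/\nu}\bigr)\quad(\varepsilon\to0).$$

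*If $\nu=0$, there is $\varepsilon_0>0$ with $I(\theta,\varepsilon_0)=\infty$ for all $\theta\in(0,1]$.*

*Proof* For the first formula, apply Theorem 4.1 with $\varepsilon^{1-\nu}=\theta^\nu/a$ and Theorem 5.1 with $\varepsilon^{1-\nu}=\theta^\nu/K_2$. The upper bound in the second formula is Theorem 4.1 with $\theta\varepsilon=(a\varepsilon)^{1/\nu}$.

Now let $0\le\nu<1$, let $\varepsilon$ be small, and suppose that $I(\theta,\varepsilon)<\infty$. Theorem 6.1, with $\mu=1$ and $\underline\theta=a'$, gives $\theta<a'$. Theorem 5.1, applied with $3\varepsilon$, then gives $(3\theta\varepsilon)^\nu<3K_2\varepsilon$. For $\nu=0$ this is impossible. For $\nu>0$ it gives $\theta\varepsilon=O(\varepsilon^{1/\nu})$, and Example 4.1 supplies the lower bound. □

**Corollary 6.2** *Let $0\le\nu\le1$, $p\ge0$ and $\omega(s)=s^\nu$. There is a $\theta\in(0,1]$ for which Algorithm 3.1 stops at or converges weakly to a solution on every monotone problem in $\mathcal P(\omega,L)$ if and only if $\nu(1+p)\ge1$.*

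*Proof* Sufficiency is Theorem 4.2. Let $\nu(1+p)<1$ and fix $\theta$. If $p=0$, apply Theorem 6.1 with $\mu=1$. If $p>0$, the hypotheses of Theorem 5.1 hold for all small $\varepsilon$, because $(\theta\varepsilon^{1+p})^\nu/\varepsilon\to\infty$. □

## 7 Conclusion

Under (B1)–(B4), and for small $\theta$ and $\varepsilon$, the subgradient double projection method can guarantee residual $\varepsilon$ precisely when $\omega(\theta\varepsilon)\lesssim\varepsilon$, up to constants. For Lipschitz monotone operators, the assumption of [3] that forces $f(x^*)=0$ can thus be removed when $\nabla c$ is Lipschitz and $\beta$ is large. With constant parameters it cannot be removed under any weaker modulus, even for a projection problem in three dimensions.

The matching lower bound of Section 5 uses a rotation. Theorem 6.1 shows that strong monotonicity does not restore convergence, but we have not determined the exact attainable accuracy on that smaller class.
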